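# Balancing Referrals: Client Priors Can Set Any Load, but Finding Them Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In local expert referral, a query climbs a communication graph by following neighbor scores, each of which includes a client prior. A sample-count prior has been observed to concentrate traffic on large clients. We ask whether another prior can give every client a prescribed share of the queries. When the movement budget does not bind, every positive vector of shares is attained exactly, on every connected graph and wherever the queries enter. This holds for the fitted router with client-specific encoders. Computing such a prior is a convex problem for a central router, or for one hop with a common encoder, but we prove that it is PPAD-complete for two hops. Hardness holds on a three-tier hospital network with uniform arrivals and equal targets, even if every client may miss its target by 1%. With a longer budget and inverse-polynomial accuracy, it holds on a path. Using a separate prior at each hop restores convexity.

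## 1 Introduction

Clients in decentralized federated learning hold different data and therefore acquire different expertise. Ma, Wang, and Zhang (2026) exploit this through *local expert referral*. Their method, `EdgeDRM`, repeatedly passes a query to the neighbor with the largest score. The score is a learned log-density ratio plus the log ratio of the two clients' sample counts.

This prior also decides who does the work. In their hospital experiment, large hospitals receive 25% of arrivals. Switching on the prior raises their share of classifier calls from about 20% to 52%, or to 69% when shortcut edges are present. A health system would want to replace the sample counts by numbers that send each hospital as many patients as it can treat. We therefore ask: *which loads can a client prior produce under local referral, and can that prior be found efficiently?*

Existing work answers both questions for routers that make one choice. Additive offsets can produce any positive shares (Aurenhammer et al., 1998; Berry, 1994), and they minimize a convex function. This duality underlies bias-based balancing in mixtures of experts (Wang et al., 2024; Han and Zhong, 2025). To our knowledge, neither question has been studied for sequential referral on a graph. Appendix A gives details.

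Referral introduces two difficulties. First, a client cannot attract a distant query, because the clients along the way do not see its prior. Second, a client is both a destination and a gateway, so raising its prior can increase another client's load. We show that the first difficulty does not restrict the attainable loads, whereas the second changes the complexity of the problem. Our contributions are as follows:

- **Attainable loads.** With a non-binding budget, one number per client produces any positive load vector on any connected graph. With any budget, loads can be made equal to positive arrival rates (Theorem 1).
- **Complexity.** Balancing takes polynomial time with one hop and is PPAD-complete with two, even at 1% accuracy. With a non-binding budget it is PPAD-complete on a path (Theorem 2).
- **Matching quality and a remedy.** A balancing prior matches queries at least as well as any one-hop policy with the same loads (Proposition 1). Hop-specific priors can be found by successive convex minimizations (Proposition 2).

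## 2 Problem setting, loads, and objective

**Problem setting.** Let $G=(V,E)$ be a connected graph on $m\ge2$ clients, with closed neighborhoods $\mathcal N[i]$. A query $X$ enters at a client $S$ with law $\nu$. The joint law of $(X,S)$ is arbitrary. Client $i$ compares itself with a neighbor $j$ through

$$D_{ij}(x)=(\widehat b_j-\widehat b_i)+(\widehat\vartheta_j-\widehat\vartheta_i)^\top g_{\widehat\theta_i}(x),$$

where $g_{\widehat\theta_i}$ is its encoder. Given a log *prior* $t\in\mathbb R^m$, the score of the move $i\to j$ is $D_{ij}(x)+t_j-t_i$. `EdgeDRM` takes $t_i=\log n_i$, where $n_i$ is the sample count.

Fix a threshold $\eta\ge0$ and a budget $L\ge1$. The query moves to its best-scoring unvisited neighbor whenever that score exceeds $\eta$ and fewer than $L$ moves have been made. This gives a route $s_0=S,\ldots,s_T$. The *history weights* $w_0,\ldots,w_T$ are the softmax of the cumulative accepted scores, starting from $0$ at the entry.

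Throughout, we assume that ties have probability zero: $D_{ij}(X)$ and $D_{ij}(X)-D_{ik}(X)$ have no atoms whenever $j\ne k$ are neighbors of $i$.

**Common encoders.** If the encoders agree, then $D_{ij}=h_j-h_i$ for client potentials $h_i=h_i(X)$. We call $h_i+t_i$ the *adjusted potential*. It increases along the route, so the ban on revisits has no effect. Every route is an induced path: if $s_r$ were adjacent to a client later than $s_{r+1}$, it would have chosen that client over $s_{r+1}$.

**Non-binding budgets.** The budget is *non-binding* if, for every $t$, the route almost surely equals the route with unlimited budget. This holds if $L\ge m-1$. With a common encoder, it holds if no induced path has more than $L$ edges.

**Loads and objective.** The *terminal load* and the *weight load* of client $i$ are

$$\Lambda_i(t)=\Pr(s_T=i),\qquad \Lambda^w_i(t)=\mathbb E\sum_{r=0}^T w_r\mathbf 1\{s_r=i\}.$$

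The first is the share of queries that end at $i$. The second is the share of the aggregated prediction supplied by $i$. Given a positive probability vector $\lambda$, we seek a prior whose load is $\lambda$. Unless stated otherwise, load means terminal load.

## 3 Priors as Load Controls

The natural correction raises the priors of underloaded clients and lowers those of overloaded clients. On a cube $[0,\bar t\,]^m$, with coordinatewise projection $\Pi$, it is

$$\Phi(t)=\Pi\{t+\lambda-\Lambda(t)\}.\tag{1}$$

Each client needs only its own load. This is a clipped, proportional form of the bias update of Wang et al. (2024).

**One hop.** Take a common encoder with integrable potentials, $\eta=0$, and $L=1$. Then $\Lambda(t)-\lambda$ is the gradient of the convex function

$$\Psi(t)=\mathbb E\max_{j\in\mathcal N[S]}(h_j+t_j)-\lambda^\top t,\tag{2}$$

so (1) is a projected gradient step. The same holds on the complete graph for every budget.

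**Two hops.** On the path $1-2-3$, consider a query that enters at client 1 and has very large $h_3$. It reaches client 3 exactly when $h_2+t_2>h_1+t_1$. Raising $t_2$ therefore moves load from client 1 to client 3 and gives none to client 2. Our reductions use such gateways as logic gates.

## 4 Theoretical Results

We first study which loads are attainable (Section 4.1), then the cost of attaining them (Section 4.2), and finally a tractable variant (Section 4.3). All proofs are in Appendix B.

### 4.1 Which loads can a prior produce?

For $B\subset V$, let $B^\circ=\{i\in B:\mathcal N[i]\subseteq B\}$ and $\partial B=B\setminus B^\circ$.

**Theorem 1.** *Let $\lambda$ be a positive probability vector. Suppose that either*

*(a) the budget is non-binding, or*

*(b) $\lambda(B)>\nu(B^\circ)$ for every nonempty proper subset $B\subset V$.*

*Then some prior satisfies $\Lambda(t)=\lambda$, and some prior satisfies $\Lambda^w(t)=\lambda$.*

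Under (a), local referral attains the same positive loads as a central router. The theorem requires neither agreement between encoders, nor a correct density-ratio model, nor the local-improvement condition of Ma et al. For a common encoder on a tree, (a) holds once $L$ reaches the diameter. With uniform entry, no smaller budget attains every target.

Condition (b) is a strict Hall condition, whose non-strict form is necessary when $L=1$. It holds whenever $\lambda=\nu>0$. Thus referral can be made *load-neutral* at every budget.

A load constraint also cancels the prior's contribution to the average matching quality.

**Proposition 1.** *Take a common encoder with integrable potentials and $\eta=0$, and let $\Lambda(t)=\lambda$. Let $J$ be any random client with law $\lambda$ that is almost surely visited or scored by the route. Then $\mathbb E h_{s_T}\ge\mathbb E h_J$.*

This covers every one-hop policy with load $\lambda$, including randomized and centrally planned policies. For a load-neutral prior, taking $J=S$ shows that referral cannot reduce the expected log-density compatibility.

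### 4.2 How hard is it to find a balancing prior?

**The computational problem.** Take a common encoder and $\eta=0$. An instance of *Referral Balancing* consists of $G$, $L$, a target $\lambda$, an accuracy $\varepsilon>0$, and a finite mixture of query types. Each type has a probability, an entry law, and potentials

$$h=\alpha+\xi\beta,\qquad \xi\sim\mathrm{Unif}[0,1].\tag{3}$$

Here $\xi$ is independent of the entry, and $\beta$ has distinct coordinates. All numbers are rational and written in binary. We consider instances satisfying (a) or (b). The task is to find $t$ with

$$|\Lambda_i(t)-\lambda_i|\le\varepsilon\lambda_i\qquad\text{for all }i.$$

In this model, loads can be evaluated exactly in polynomial time. Neither sampling nor integration is a source of difficulty.

**Three-tier graphs.** A *three-tier graph* has clients $V_1\cup V_2\cup V_3$ and contains every edge except those between $V_1$ and $V_3$. As in the layered network of Ma et al., a small hospital reaches a large one only through the middle tier.

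**Theorem 2.** *Referral Balancing is in PPAD. It is solvable in polynomial time if $L=1$ or $G$ is complete. It is PPAD-hard in each of the following cases, even when the entry is uniform and independent of the query and $\lambda_i=1/m$ for all $i$:*

*(i) $G$ is a three-tier graph, $L$ is any fixed budget of at least two, $|h_i|\le201$, and $\varepsilon=1/100$;*

*(ii) $G$ is a path, $L=m-1$, $|h_i|=O(m)$, and $\varepsilon=1/(32000m^2)$.*

The change in complexity thus occurs exactly at the second hop. Equalizing load to within 1% is then as hard as computing a Nash equilibrium, although an exact solution always exists. Unless PPAD is solvable in polynomial time, no efficient deterministic feedback rule always reaches this accuracy in polynomially many rounds. This remains true with exact load measurements and central coordination.

Appendix B.5 shows that the hard instances arise from correctly specified density-ratio models, with queries drawn from the pooled client distribution.

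### 4.3 What restores convexity?

Consider a variant with priors $t^{(1)},\ldots,t^{(L)}$. At hop $r$, the query goes to the maximizer of $h_j+t^{(r)}_j$ over its current closed neighborhood. Pauses and revisits are allowed.

**Proposition 2.** *Take a common encoder with integrable potentials, and let $\nu>0$. Suppose some coupling of $\nu$ and $\lambda$ is supported on pairs at distance at most $L$. For every $\varepsilon\in(0,1)$, hop-specific priors attain the terminal load $(1-\varepsilon)\lambda+\varepsilon\nu$. Given the earlier priors, each $t^{(r)}$ minimizes a convex function of the form (2). If $\lambda=\nu$, the priors can be chosen so that each client $i$ is visited with probability at most $(L+1)\nu_i$.*

The coupling condition is necessary for any policy with $L$ moves. The variant therefore approximates every feasible load.

## 5 Conclusion and Limitations

With enough budget, the prior in local expert referral controls load as completely as a central router's offsets do. Finding the right prior is nevertheless PPAD-complete once the same prior governs two consecutive decisions.

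The hardness results concern worst cases in growing dimension. We report no experiments, and feedback rules may work well on particular datasets. We do not characterize all loads attainable by one prior under a binding budget $L\ge2$, and hardness at constant accuracy on a path remains open. Finally, Theorem 1 concerns terminal and weight loads. It does not extend to the raw call counts reported by Ma et al.: Appendix B.5 gives a nine-client graph on which no prior equalizes them.

## Appendix A: Related Work

**Offsets for a single choice.** The function (2) is the dual objective of semi-discrete optimal transport (Aurenhammer et al., 1998). Recovering offsets from shares is also the demand-inversion problem (Berry, 1994). The one-hop and complete-graph cases of our results are instances of this theory, and Proposition 1 adapts its optimality argument. The general inversion theorem of Berry et al. (2013) assumes that alternatives are substitutes, which the example in Section 3 violates. Taşkesen et al. (2023) prove #P-hardness of semi-discrete transport through volume computation, a difficulty that model (3) excludes.

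**Balancing mixtures of experts.** Wang et al. (2024) adjust expert biases from observed loads. Han and Zhong (2025) analyze this rule as a primal–dual method, and Hou and Yurtsever (2026) treat it as feedback control. In these works a bias enters one selection per token. The preprint arXiv:2612.28906 proves NP-completeness of scheduling individual tokens under capacities. In our problem a solution always exists, and the only control is one number per client.

**Fixed points and PPAD.** Applying Brouwer's theorem to a clipped price adjustment is a standard device from equilibrium theory. The referral-specific ingredient is Lemma 1. Chen et al. (2017) connect non-monotone demand with PPAD-hardness in markets. Our reductions start from Pure-Circuit (Deligkas et al., 2022) and pass through a version of the threshold games of Papadimitriou and Peng (2021). Chen et al. (2021) use those games to prove hardness of throttling equilibria.

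## Appendix B: Proofs and Additional Theory

### B.1 Proofs of Theorem 1 and Propositions 1 and 2

Through the proof of Theorem 1, $\Lambda$ denotes either load. For fixed $t$, almost surely no score equals $\eta$ and no two scores at one client coincide. The route is then locally constant in $t$, so $\Lambda$ is continuous by dominated convergence.

Choose $\sigma>0$ with $\sigma\le\min_i\lambda_i$ under (a), or $m\sigma\le\min_B\{\lambda(B)-\nu(B^\circ)\}$ under (b). Let $K=\max_{i,j}|D_{ij}(X)|$, with the maximum taken over adjacent clients. Choose $M>0$ such that

$$\Pr(2K+\eta\ge M)+me^{-M/2}\le\sigma/2,$$

and take $\bar t=mM+2$ in (1).

**Lemma 1.** *Let $B$ be a nonempty proper subset of $V$ with $\min_{j\notin B}t_j-\max_{i\in B}t_i\ge M$. Then $\Lambda_i(t)\le\lambda_i-\sigma/2$ for some $i\in B$.*

*Proof.* Work on the event $2K+\eta<M$. A move from outside into $B$ has score at most $K-M<0$, so it never occurs. A move out of $B$ has score at least $M-K>\max\{\eta,M/2\}$. Its score exceeds that of any move from the same client within $B$ by at least $M-2K>0$.

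A route located in $\partial B$ has so far visited only $B$. It therefore leaves $B$ at once if any budget remains. Accepted scores are positive, so a route that leaves $B$ gives each client in $B$ weight at most $e^{-M/2}$.

Under (a), take $i\in\partial B$, which exists by connectivity. On our event every route through $i$ leaves $B$. Hence $\Lambda_i\le\sigma/2\le\lambda_i-\sigma/2$.

Under (b), on our event only routes entering in $B^\circ$ can end in $B$. Hence

$$\Lambda(B)\le\nu(B^\circ)+\sigma/2\le\lambda(B)-m\sigma/2,$$

and averaging over $B$ gives the claim. ∎

**Lemma 2.** *If $t\in[0,\bar t\,]^m$ and $\|\Phi(t)-t\|_\infty\le\delta<\sigma/2$, then $\|\Lambda(t)-\lambda\|_\infty\le m\delta$.*

*Proof.* A client with deficit $\lambda_i-\Lambda_i>\delta$ must have $t_i\ge\bar t-\delta$. A client with surplus greater than $\delta$ must have $t_i\le\delta$. If the conclusion fails, both kinds of client exist, because the deficits sum to zero.

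At most $m-2$ coordinates of $t$ then lie in $(1,\bar t-1)$. This interval has length $mM$, so it contains an open subinterval of length $M$ with no coordinate in it. Let $B$ consist of the clients below that subinterval. It is nonempty and proper. Lemma 1 gives a client in $B$ with deficit greater than $\delta$, whose prior must be at least $\bar t-\delta$. This is a contradiction. ∎

*Proof of Theorem 1.* The map $\Phi$ has a fixed point by Brouwer's theorem. Apply Lemma 2 with $\delta=0$. ∎

*Proof of Proposition 1.* The terminal client has the largest adjusted potential among all visited or scored clients. Thus $h_{s_T}+t_{s_T}\ge h_J+t_J$. Take expectations and use $\mathbb Et_{s_T}=\lambda^\top t=\mathbb Et_J$. ∎

*Proof of Proposition 2.* Define an auxiliary walk $J_0,\ldots,J_L$. With probability $1-\varepsilon$, it follows a shortest path between a pair drawn from the coupling and then waits. Otherwise it starts from $\nu$ and never moves. Let $\lambda^r$ be the law of $J_r$. Then $\lambda^r>0$, and for nonempty proper $B$,

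$$\lambda^r(B)\ge\lambda^{r-1}(B^\circ)+\varepsilon\nu(\partial B)>\lambda^{r-1}(B^\circ).$$

Suppose the actual query has position law $\lambda^{r-1}$ after $r-1$ hops. Theorem 1(b) allows the position to depend on the query. Applied with one hop, it gives a prior that produces $\lambda^r$. Such priors are exactly the minimizers of the corresponding function (2). Induction yields the load $\lambda^L=(1-\varepsilon)\lambda+\varepsilon\nu$.

If $\lambda=\nu$, use the identity coupling. Then every $\lambda^r$ equals $\nu$, and a union bound gives the visit probability. ∎

### B.2 Proof of Theorem 2: upper bounds and the source problem

**Step 1: Evaluating loads.** For a type (3), two adjusted potentials coincide at no more than $\binom m2$ values of $\xi$. Routes are constant between these breakpoints. Hence $\Lambda$ and $\Psi$ can be evaluated exactly at rational points in polynomial time.

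Changing $t$ by $\delta$ in the sup norm moves the breakpoint of a pair $i,j$ by at most $2\delta/|\beta_i-\beta_j|$. Thus $\Lambda$ has a Euclidean Lipschitz constant $C\ge1$ of polynomial bit length. We can take $\sigma=1/(mQ)$, where $Q$ is a common denominator of $\lambda$ and $\nu$. Since $K$ is bounded, $M$ can also be chosen with polynomial bit length. Set $\delta=\min\{\sigma/4,\ \varepsilon\min_i\lambda_i/m\}$. By Lemma 2, any $t$ in the cube with $\|\Phi(t)-t\|_\infty\le\delta$ is a solution.

**Step 2: Membership in PPAD.** For polynomial-time computable self-maps of cubes with Lipschitz constants of polynomial bit length, finding a point that moves by at most a given $\delta$ is in PPAD (Etessami and Yannakakis, 2010). Step 1 verifies these conditions.

**Step 3: One hop or a complete graph.** Let $d=\Phi(t)-t$. The projection inequality gives $\nabla\Psi(t)^\top d\le-\|d\|_2^2$, so

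$$\Psi(t+d/C)\le\Psi(t)-\|d\|_2^2/(2C).$$

It therefore suffices to minimize $\Psi$ on the cube to within $\delta^2/(2C)$. The ellipsoid method does this in polynomial time (Grötschel et al., 1988).

**The source problem.** A *threshold system* is a loopless directed graph on $n$ nodes, with in- and out-degrees at most two and thresholds $\tau_q\in\{1/4,1/2,3/4\}$. A solution is a vector $y\in[0,1]^n$ such that, for every node $q$,

$$\sum_{p\to q}y_p>\tau_q+\tfrac18\ \Rightarrow\ y_q=0,\qquad \sum_{p\to q}y_p<\tau_q-\tfrac18\ \Rightarrow\ y_q=1.\tag{4}$$

**Lemma 3.** *Solving a threshold system is PPAD-hard.*

*Proof.* Pure-Circuit asks for values in $\{0,1,\bot\}$ on the nodes of a circuit that may have cycles. Every node is the output of exactly one gate, and the nodes of a gate are distinct. The constraints are:

- A NOT or NOR gate outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
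- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

This problem is PPAD-complete even with in- and out-degrees at most two (Deligkas et al., 2022, Corollary 2.3).

Keep the arcs of each NOT or NOR gate, and give every original node threshold $1/2$. Replace a PURIFY gate with input $p$ and outputs $q_1,q_2$ by arcs $p\to q_1'\to q_1$ and $p\to q_2'\to q_2$. The new nodes $q_1',q_2'$ have thresholds $1/4,3/4$.

Read values in $(0,1)$ as $\bot$. By (4), the NOT and NOR constraints hold, and PURIFY copies a Boolean input. Moreover, either $y_p>3/8$, which gives $y_{q_1}=1$, or $y_p<5/8$, which gives $y_{q_2}=0$. ∎

Both reductions below have $\lambda=\nu>0$, so their instances satisfy (b). It remains to show that every approximate balancing prior yields a solution of (4).

### B.3 Proof of Theorem 2(i)

**Construction.** Let $\delta=10^{-4}$. Tier $V_1$ has $N=2n/\delta$ *reference* clients. For each node $q$, place a client $u_q$ in $V_2$ and a client $v_q$ in $V_3$. Thus $m=N+2n$, and a query enters outside $V_1$ with probability less than $\delta$.

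We measure probabilities of query families and loads in units of $1/m$, so each target is $1$. Put $\omega_q=4-\tau_q/2\in[3.625,3.875]$. In the table, $o$ is a uniform reference, $o'$ is a uniform different reference, and the sign is a fair coin. These choices are independent of $\xi$.

| Family | Weight | Potentials of the *active* clients |
|---|---|---|
| $\mathrm{Own}(q)$ | $\omega_q$ | $h_o=0,\quad h_{u_q}=4\xi-2,\quad h_{v_q}=4\xi-2\pm1$ |
| $\mathrm{Arc}(p,q)$, for $p\to q$ | $1/4$ | $h_o=h_{u_p}=h_{v_p}=0,\quad h_{v_q}=100$ |
| $\mathrm{Ref}$ | the remainder | $h_o=h_{o'}=0$ |

Inactive clients have potential $-100$ in $V_1\cup V_2$ and $-200$ in $V_3$. Finally, number the clients and add $(\xi-\frac12)\delta i/m$ to $h_i$. This changes each difference by less than $\delta$ and gives a mixture of polynomially many types (3). In $\mathrm{Ref}$ and $\mathrm{Own}(q)$, the potential difference between the two active clients of $V_1\cup V_2$ remains symmetric about zero.

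The Own and Arc families have total weight between $3.625n$ and $4.375n$. Each reference is therefore active with weight at most $3\delta$ in these families, and with weight in $[2-3\delta,2]$ in $\mathrm{Ref}$.

Call the client with the largest adjusted potential in $V_1\cup V_2$ the *leader*. No induced path has three edges, so the budget is non-binding. Consequently:

- A client of $V_1\cup V_2$ is terminal only if it leads. A client of $V_2\cup V_3$ is terminal only if it is best in $V_2\cup V_3$.
- A query entering in $V_1$ ends at the leader if the leader is a reference. Otherwise it ends at the best client of $V_2\cup V_3$.

Let all loads under $t$ lie in $[0.99,1.01]$. Shift $t$ so that at least half of the references have $t_o\ge0$ and at least half have $t_o\le0$.

**Step 1: References are not too low.** Suppose the lowest reference has $t_o<-\delta$. It cannot lead when inactive, because every type has an active reference. In $\mathrm{Ref}$, it always loses to at least half of its partners, and it beats any other partner with probability at most $1/2$. Its load is then at most $1/2+3\delta$, a contradiction. Hence all references have $t_o\ge-\delta$.

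**Step 2: The first two tiers are not too high.** Every type satisfies $h_{v_r}>h_{u_r}-101$, and $u_r$ has positive load. Hence $t_{v_r}\le t_{u_r}+101$ for every $r$.

Let $j$ have the largest prior in $V_1\cup V_2$, and suppose $t_j>3$. Consider the $\mathrm{Ref}$ queries containing $j$ if $j$ is a reference, and $\mathrm{Own}(q)$ if $j=u_q$. There $j$ beats every inactive client, including those in $V_3$. It always beats at least half of its reference partners, and it beats each other partner with probability at least $1/2$. It therefore leads in at least $3/4$ of this weight.

If $j$ is a reference, its load is at least $(1-\delta)\frac34(2-3\delta)>1.01$. If $j=u_q$, the pair $\{u_q,v_q\}$ has load at least $(1-\delta)\frac34\omega_q>2.02$. Both are contradictions, so $t\le3$ on $V_1\cup V_2$.

**Step 3: Only active clients are terminal.** By Steps 1 and 2, an inactive client never leads. If the highest reference had $t_o>\delta$, it would lead in at least $3/4$ of its $\mathrm{Ref}$ weight and be overloaded as in Step 2. Thus $|t_o|\le\delta$ for every reference.

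Since $u_q$ has positive load, it is terminal in some type where it is active. Comparison with the active reference gives $t_{u_q}\ge-3$. Comparison with $v_q$ gives $t_{v_q}\le t_{u_q}+2\le5$. An inactive client of $V_3$ is therefore below every client of $V_2$ and is never terminal.

If $t_{v_q}<t_{u_q}-2$, then $v_q$ can be terminal only in the families $\mathrm{Arc}(p,q)$. These have total weight at most $1/2$, a contradiction. Hence $t_{v_q}\ge-5$, and $v_q$ is the best client in every $\mathrm{Arc}(p,q)$ query.

**Step 4: Decoding.** Let $y_p$ be the probability that $u_p$ beats a uniform reference when both have unperturbed potential $0$. This is computable from $t$, and it is the probability that $u_p$ leads in any $\mathrm{Arc}(p,q)$. Let $A_q$ be the probability that $u_q$ leads in $\mathrm{Own}(q)$.

Condition on entry in $V_1$. An $\mathrm{Own}(q)$ query ends in $\{u_q,v_q\}$ exactly when $u_q$ leads. An $\mathrm{Arc}(p,q)$ query ends at $v_q$ if $u_p$ leads, and at the reference otherwise. The conditional load of the pair is therefore $\omega_qA_q+\frac14\sum_{p\to q}y_p$.

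The families in which $u_q$ or $v_q$ is active have total weight less than $5$. The unconditional load thus differs from the conditional load by at most $5\delta$. Since $\omega_q/2+\tau_q/4=2$, we obtain

$$\Big|\omega_q\big(A_q-\tfrac12\big)+\tfrac14\Big(\sum_{p\to q}y_p-\tau_q\Big)\Big|\le0.02+5\delta<0.021.\tag{5}$$

Suppose $\sum_{p\to q}y_p>\tau_q+1/8$. Then (5) gives $A_q<\frac12-\frac1{400}$. However, $y_q>0$ would imply $t_{u_q}\ge-2\delta$, and hence

$$A_q\ge\Pr(4\xi-2>4\delta)=\tfrac12-\delta.$$

So $y_q=0$. Symmetrically, $\sum_{p\to q}y_p<\tau_q-1/8$ gives $A_q>\frac12+\frac1{400}$, whereas $y_q<1$ would imply $A_q\le\frac12+\delta$. Thus $y$ satisfies (4). ∎

### B.4 Proof of Theorem 2(ii)

**Construction.** Let $m=3n+1$, and name the clients $1,\ldots,m$ along the path as

$$1,\ a_1,r_1,\ \ldots,\ a_n,r_n,\ v_1,\ldots,v_n.$$

For $k\ge2$, let edge $k$ join $k-1$ and $k$, and put $x_k=t_k-t_{k-1}$. A type is specified by $h_1=0$ and $h_k-h_{k-1}=c_k+\xi$. Edge $k$ *points right* if $x_k+c_k+\xi>0$, and points left otherwise. The budget is non-binding, so both edges at a terminal client point toward it.

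Write $[z]$ for the truncation of $z$ to $[0,1]$, and $\langle z\rangle$ for its truncation to $[-100,100]$. Let $y_q=[x_{v_q}]$ and $g_q=6[x_{r_q}-32\tau_q]$. Set $\mu_k=1/32$ at the clients $r_q$ and $\mu_k=1$ elsewhere. With unit vectors $e_k$, define

$$f(x)=\sum_{k\ge2}\mu_k\langle x_k\rangle(e_k-e_1)+\sum_{p\to q}y_p(e_{v_p}-e_{r_q})+\sum_qg_q(e_{v_q}-e_{a_q})-4\sum_q(e_{v_q}-e_1).$$

If $d_q\le2$ is the out-degree of $q$, then

$$f_{a_q}=\langle x_{a_q}\rangle-g_q,\qquad f_{r_q}=\frac{\langle x_{r_q}\rangle}{32}-\sum_{p\to q}y_p,\qquad f_{v_q}=\langle x_{v_q}\rangle+d_qy_q+g_q-4.\tag{6}$$

In particular, for every $k\ge2$,

$$x_k\ge100\ \Rightarrow\ f_k\ge1,\qquad x_k\le-100\ \Rightarrow\ f_k\le-1.\tag{7}$$

We will make the excess load a small multiple of $f$. Say that edge $l$ is *forced toward* $j$ if $c_l=1000$ for $l\le j$, or $c_l=-1001$ for $l>j$.

**Step 1: Switch types.** Take $k\ge2$, $j\ne k$, and an integer $\theta\in[-100,99]$. Set $c_k=-\theta-1$, and force every other edge toward $j$. Then edge $k$ points right with probability $[x_k-\theta]$.

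Suppose $\|x\|_\infty\le101$. The adjusted increment has magnitude at least $899$ on forced edges and at most $201$ on edge $k$. A client with two higher neighbors therefore follows its forced edge. There are two cases.

- If $j<k$, all queries end at $j$ when edge $k$ points left. When it points right, a fraction $\phi$ end at $k$ instead. Here $\phi=1$ if $j=k-1$, and $\phi=(m-k+1)/m$ otherwise.
- If $j>k$, all queries end at $j$ when edge $k$ points right. When it points left, a fraction $\phi=(k-1)/m$ end at $k-1$ instead.

Up to a constant vector, the loads in the two cases are respectively

$$\phi\,[x_k-\theta](e_k-e_j)\qquad\text{and}\qquad\phi\,[x_k-\theta](e_j-e_{k-1}),\qquad\phi\ge1/m.$$

Now $\langle z\rangle=-100+\sum_{\theta=-100}^{99}[z-\theta]$, every $r_q$ precedes every $v_p$, and $a_q=r_q-1$. Hence $f$ is a constant plus a nonnegative combination of terms $[x_k-\theta](e_k-e_j)$ with $j<k$ and $[x_k-\theta](e_j-e_{k-1})$ with $j>k$. The coefficients sum to at most $608n\le203m$.

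Put $\kappa=10^{-3}m^{-3}$. Give each switch type probability $\kappa/\phi$ times its coefficient. Their total probability is $\pi\le203\kappa m^2<1/(4m)$. On $\|x\|_\infty\le101$, their load is $\kappa f(x)+\gamma$ for a constant vector $\gamma$. Evaluation at $x=0$, where $\|f(0)\|_1=8n$, gives

$$\sum_k\gamma_k=\pi,\qquad\|\gamma\|_1\le\pi+8n\kappa<1/(4m).$$

**Step 2: Anchor types.** Anchor $k$ has probability $1/m-\gamma_k>0$. It has $c_k=100$ and $c_{k+1}=-101$, where these edges exist, and all other edges are forced toward $k$. The probabilities of all types sum to one.

Let $t$ have relative error at most $\varepsilon$, that is, $|\Lambda_k(t)-1/m|\le\kappa/32$ for all $k$.

**Step 3: $\|x\|_\infty\le101$.** Suppose $x_{i+1}>101$, with $i$ minimal. Let $j\le i$ be minimal such that $x_{j+1},\ldots,x_{i+1}>100$, and put $I=\{j,\ldots,i\}$.

In an anchor $k\ge i$, edges $j+1,\ldots,i+1$ all point right, so no query ends in $I$. In an anchor $k<j$, edge $j$ points left almost surely, because $x_j\le100$ and $c_j\le-101$. Edges $j+1,\ldots,i$ also point left, because they are forced and have $x_l\le101$. Again no query ends in $I$. Therefore

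$$\Lambda(I)\le\sum_{k=j}^{i-1}\Big(\frac1m-\gamma_k\Big)+\pi\le\frac{|I|}m-\frac1{2m}.$$

This contradicts the assumed accuracy. The anchors' increments are symmetric under reversing the path and replacing $\xi$ by $1-\xi$. The same argument therefore excludes $x_k<-101$.

**Step 4: $\|x\|_\infty\le100$.** By Step 3, the switch load is $\kappa f(x)+\gamma$. Suppose $k$ is the largest index with $|x_k|>100$.

If $x_k>100$, every query of anchor $k$ ends at $k$. Then (7) gives $\Lambda_k\ge1/m+\kappa$.

If $x_k<-100$, edge $k$ points left in every anchor $j<k$. Edge $k+1$ points right almost surely in every anchor $j>k$. Among the anchors, only anchor $k$ can then load client $k$, and (7) gives $\Lambda_k\le1/m-\kappa$. Both cases contradict the assumed accuracy.

**Step 5: Decoding.** Every anchor now delivers all its queries to its own client. Thus $\Lambda_k=1/m+\kappa f_k$, and so $|f_k|\le1/32$ for all $k$.

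If $\sum_{p\to q}y_p>\tau_q+1/8$, then (6) gives $x_{r_q}\ge32\tau_q+3$. Hence $g_q=6$ and $x_{v_q}<0$, so $y_q=0$.

If $\sum_{p\to q}y_p<\tau_q-1/8$, then $x_{r_q}\le32\tau_q-3$. Hence $g_q=0$ and $x_{v_q}\ge2-1/32$, so $y_q=1$.

Thus $y$ satisfies (4), which completes the proof of Theorem 2. ∎

### B.5 Density-ratio realization and raw call counts

**Every law of potentials comes from a density-ratio model.** Let $\bar P$ be the law of $Z=(h_i-h_1)_{i\in V}$. Define

$$\psi_i(z)=\frac{e^{z_i}}{\sum_je^{z_j}},\qquad\rho_i=\int\psi_i\,d\bar P,\qquad dP_i=\frac{\psi_i}{\rho_i}\,d\bar P.$$

Then $\sum_i\rho_iP_i=\bar P$ and $\log(dP_i/dP_1)(z)=\log(\rho_1/\rho_i)+z_i$. This is the affine density-ratio model used by `EdgeDRM`. Its potentials differ from $h$ by a term common to all clients and by constants that are absorbed into $t$. Up to this shift of the prior, the instances of Theorem 2 use exact density ratios and pooled queries.

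**Raw calls cannot always be equalized.** Attach three leaves to one vertex $c$ of a six-clique, so that $m=9$. Take a common encoder, $\eta=0$, any $L\ge1$, and uniform entry independent of the query. Equal call rates would mean that all clients receive a referral with the same probability $\chi$.

For almost every query, at least five of the six clique entries have a better neighbor. Hence $9\chi=\mathbb ET\ge5/9$. On the other hand, the leaves receive referrals only from $c$, which is visited with probability $1/9+\chi$. This gives $3\chi\le1/9+\chi$, or $9\chi\le1/2$, a contradiction.
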